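\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\rmd{\mathrm d}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\V{\mathcal V}
\def\D{\mathcal D}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\ord{\operatorname{ord}}

\begin{document}

\title{STFT Phase Retrieval on Lattices with Optimal Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many window functions are needed for STFT phase retrieval on a
lattice. We show that on every lattice of volume $v$, at most $4v+8$ windows
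determine all tempered distributions up to a global phase. Thus every redundancy
above $4$ suffices on some lattice, while earlier results require redundancy $8$.
The sampling is stable: the difference of two Gaussian spectrograms is bounded,
pointwise and in every $L^p$ norm, by the differences of the samples. For rational
$v$, we show that no family of fewer than $4v$ square integrable windows is stable,
so the constant $4$ is optimal. We also show that three windows suffice on every
lattice of density greater than $2$.
\end{abstract}

\maketitle

\section{Introduction}

Many detectors record intensities and no phases. The task of recovering a signal
from such data is called phase retrieval; see \cite{GKR} for a survey. The data do
not change when the signal is multiplied by a unimodular constant, so recovery is
always understood up to a global phase.

A basic question is how much redundancy is needed to make up for the missing
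phases. In $\C^n$, the answer is a factor of four: $4n-4$ generic measurements
suffice \cite{BCE,CEHV}, and $4n-O(\log n)$ are necessary \cite{HMW}. For
bandlimited signals, there are measurement schemes that work at any rate above four
times the Nyquist rate \cite{YPB}. We study the same question for the short time
Fourier transform (STFT)
\[
 \V_\phi f(t,\omega)=\int_\R f(x)\overline{\phi(x-t)}e^{-2\pi ix\omega}\,\rmd x .
\]
Suppose that the spectrograms $|\V_{\phi_j}f|^2$, $1\le j\le r$, are sampled on a
lattice $\Lambda=A\Z^2$ of volume $v=|\det A|$. The \emph{redundancy} of these
measurements is $r/v$. If the phases are known, redundancy $1$ is enough.

For a single window, uniqueness in $L^2(\R)$ fails on every lattice. This was
proved by Alaifari and Wellershoff \cite{AW} for the Gaussian and by Grohs and Liehr
\cite{GL} in general. One remedy is to use irregular sampling sets
\cite{GLR2,DGLT}. The other is to keep the lattice and use several windows. Grohs,
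Liehr and Rathmair \cite{GLR} showed that four linear combinations of the first two
Hermite functions suffice when $v\le1/4$, which gives redundancy $16$. Chen, Lu, Sun
and Zhao \cite{CLSZ}, whose work is our starting point, reached redundancy $8$ with
two compactly supported windows, for signals that vanish on no long interval. Sun
and Zhou \cite{SZ} then extended the result of \cite{GLR} to $v\le1/2$, which gives
redundancy $8$ for all of $L^2(\R)$. The sampling interval in \cite{CLSZ} and the
density in \cite{SZ} are optimal for the windows used there.

We show that with other windows the redundancy can be brought down to $4$, and that
the samples then control the whole spectrogram. Let $\gamma(x)=2^{1/4}e^{-\pi x^2}$.
For two signals $f$ and $g$, put
\[
 \Delta(\lambda)=\max_{1\le j\le r}
 \big||\V_{\phi_j}f(\lambda)|^2-|\V_{\phi_j}g(\lambda)|^2\big|,
 \qquad \lambda\in\Lambda .
\]

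\begin{definition}
Let $1\le p\le\infty$. We call $\phi_1,\dots,\phi_r\in L^2(\R)$ $p$-stable on
$\Lambda$ if there is a constant $C$ such that
\begin{equation}\label{eq:stable}
 \big\||\V_\gamma f|^2-|\V_\gamma g|^2\big\|_{L^p(\R^2)}
 \le C\|\Delta\|_{\ell^p(\Lambda)},\qquad \forall f,g\in L^2(\R).
\end{equation}
\end{definition}

This is a phaseless analogue of the lower frame inequality. It implies uniqueness,
because $|\V_\gamma f|$ determines $f$ up to a global phase. It does not say that
$f$ depends on the data in a Lipschitz way, which is impossible in infinite
dimensions \cite{CCD}. It says that passing to the lattice costs only a constant
factor. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Lambda\subset\R^2$ be a lattice of volume $v$. There exist
\[
 r=2\lfloor 2v\rfloor+8\le 4v+8
\]
Schwartz windows and a constant $C$ such that for all $f,g\in\mathcal S'(\R)$,
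\begin{equation}\label{eq:main}
 \big||\V_\gamma f(z)|^2-|\V_\gamma g(z)|^2\big|
 \le C\sup_{\lambda\in\Lambda}e^{-|z-\lambda|}\Delta(\lambda),
 \qquad \forall z\in\R^2 .
\end{equation}
In particular, these windows determine every tempered distribution up to a global
phase, and they are $p$-stable on $\Lambda$ for all $1\le p\le\infty$.

Moreover, let $v$ be rational and $r<4v$. Then no $r$ windows in $L^2(\R)$ are
$p$-stable on $\Lambda$ for any $p$, and no $r$ Schwartz windows determine every
tempered distribution up to a global phase.
\end{theorem}

Our windows are time-frequency shifts of linear combinations of the first two
Hermite functions. The same method shows that three such combinations suffice when
$v<1/2$ (Theorem~\ref{thm:three}), although three vectors never do phase retrieval
in $\C^2$.

We take from \cite{GLR,SZ} the idea of counting the zeros of the Wronskian of two
Bargmann transforms. In those papers, four measurements force one zero. Here about
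two measurements force one zero, but only in a limit in which the sampling points
collide. To pass to this limit we use Beurling's method of weak limits
\cite{Beurling}. The difficulty is that a bound on the Wronskian gives no bound on
the two functions. We overcome it by a growth estimate for the Schwarzian derivative
of their quotient (Lemma~\ref{lem:growth}).

In Section 2, we fix the notation and collect some facts on holomorphic functions.
In Section 3, we describe the possible limits of pairs of signals near a suitable
lattice point. In Section 4, we construct the windows, treat the case of three
windows, and prove the lower bound.

\section{Preliminaries}

\subsection{Some notations}
We write $f\sim g$ if $f=cg$ with $|c|=1$. The open disc with center $z$ and radius
$\rho$ is $D(z,\rho)$, and $\ord_zF$ is the order of vanishing of $F$ at $z$. For
sequences, $a_n\gtrsim b_n$ means that $a_n\ge cb_n$ for some $c>0$ and all large
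$n$, and $a_n\asymp b_n$ means that $a_n\gtrsim b_n\gtrsim a_n$. We identify
$(t,\omega)\in\R^2$ with $t-i\omega\in\C$. Throughout, $\Lambda$ is a lattice of
volume $v$ and
\[
 k=\lfloor 2v\rfloor .
\]

\subsection{The Bargmann transform}
For $f\in\mathcal S'(\R)$, the Bargmann transform
\[
 F(z)=2^{1/4}\int_\R f(x)e^{2\pi xz-\pi x^2-\pi z^2/2}\,\rmd x
\]
is an entire function which determines $f$. Both $F$ and $F'$ are bounded by a
polynomial in $|z|$ times $e^{\pi|z|^2/2}$, and
$|\V_\gamma f(z)|=|F(z)|e^{-\pi|z|^2/2}$; see \cite[Chapters 3 and 11]{Gro}. We call
\[
 F_\lambda(z)=e^{-\pi\bar\lambda z-\pi|\lambda|^2/2}F(z+\lambda)
\]
the \emph{shift} of $F$ by $\lambda=t-i\omega$. Up to a unimodular constant, it is
the Bargmann transform of $e^{-2\pi i\omega x}f(x+t)$.

By a \emph{pair} we mean the Bargmann transforms $(F,G)$ of two tempered
distributions $f,g$. We associate with it the functions
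\[
 K=|F|^2-|G|^2,\qquad W=FG'-F'G,\qquad X=(|K|+|W|)e^{-\pi|z|^2}.
\]
Shifting the pair by $\lambda$ replaces $X$ by $X(\cdot+\lambda)$. A direct
calculation gives
\begin{equation}\label{eq:liou}
 |\partial K|^2-K\,\partial\bar\partial K=|W|^2 .
\end{equation}
If $W\not\equiv0$ and $y_1,y_2$ is a basis of $\operatorname{span}\{F,G\}$, then
there is a Hermitian matrix $H$ such that
\begin{equation}\label{eq:H}
 K=\sum_{a,b=1}^2H_{ab}\,y_a\overline{y_b},\qquad
 |W|^2=-\det H\cdot|y_1y_2'-y_1'y_2|^2 .
\end{equation}

For $\tau>0$ and $z,\alpha\in\C$, define the window
\[
 \phi_{\tau,z,\alpha}(x)=(2\pi\tau x-\pi\tau^2\bar z-\bar\alpha)\,
 e^{2\pi\tau\bar zx-\pi\tau^2\bar z^2/2}\gamma(x).
\]
Then $\langle f,\phi_{\tau,z,\alpha}\rangle=\tau F'(\tau z)-\alpha F(\tau z)$. Let
$\D_\alpha=(\partial-\alpha)(\bar\partial-\bar\alpha)$, so that
$\D_\alpha|y|^2=|y'-\alpha y|^2$ for holomorphic $y$. For
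$\phi=\phi_{\tau,z,\alpha}$ and $K_\lambda=|F_\lambda|^2-|G_\lambda|^2$, we get
\begin{equation}\label{eq:meas}
 |\V_\phi f(\lambda)|^2-|\V_\phi g(\lambda)|^2
 =\D_\alpha[K_\lambda(\tau\,\cdot)](z).
\end{equation}

\subsection{Zeros and minimum modulus}
The volume of the lattice enters the construction only through the next lemma.

\begin{lemma}\label{lem:jensen}
Let $C_0>0$, $w\in\C$, and let $\Sigma\subset\C$ be finite. For all sufficiently
large $\rho$ the following holds. If $U$ is holomorphic in $D(0,\rho)$,
$|U(z)|\le C_0e^{\pi|z|^2+|z|}$ and $|U(w)|\ge1$, then $\ord_\lambda U\le k$ for some
$\lambda\in(\Lambda\setminus\Sigma)\cap D(0,\rho)$.
\end{lemma}

\begin{proof}
Otherwise, Jensen's formula in $D(w,s)$ with $s=\rho-|w|-1$ gives
\[
 (k+1)\Big(\frac{\pi s^2}{2v}+o(s^2)\Big)\le\pi s^2+O(s),
\]
with error terms independent of $U$. This fails for large $s$, since $k+1>2v$.
\end{proof}

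We also need a standard minimum modulus estimate.

\begin{proposition}\label{prop:min}
Let $u$ be subharmonic in $D(0,4\rho)$, $u\le A$, and $u(w)\ge-A$ for some
$|w|\le\rho$. Then $u\ge-CA$ on a circle $|z|=s$ with $\rho<s<2\rho$, where $C$ is an
absolute constant.
\end{proposition}

\begin{proof}
By the Poisson--Jensen formula, the Riesz measure $\mu$ of $u$ has mass $O(A)$ on
$D(0,3\rho)$. In this disc, $u$ is its least harmonic majorant minus a Green
potential. By Harnack's inequality, the majorant is at least $-CA$ on $D(0,2\rho)$.
On $|z|=s$ the potential is at most
$\int_{|a|<3\rho}\log\big(6\rho/|s-|a||\big)\,\rmd\mu(a)$, and the mean of this
quantity over $\rho<s<2\rho$ is $O(A)$.
\end{proof}

\subsection{Rescaling of two-dimensional spaces}

\begin{lemma}\label{lem:zoom}
Let $\mathcal P_n$ be two-dimensional spaces of entire functions with bases that
converge, uniformly near $0$, to two linearly independent functions. Let
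$0<\varepsilon_n\to0$. Then, along a subsequence, the spaces
$\{y(\varepsilon_n\,\cdot):y\in\mathcal P_n\}$ have bases that converge locally
uniformly on $\C$ to two linearly independent polynomials.
\end{lemma}

\begin{proof}
Choose $d$ such that the Taylor polynomials of degree $d$ of the two limit functions
are linearly independent. By Cauchy's estimates, there are $C,\rho>0$ such that for
large $n$, every $y=\sum a_lz^l\in\mathcal P_n$ satisfies
$|a_l|\le C\rho^{-l}\max_{i\le d}|a_i|$. Hence
\[
 |a_l|\varepsilon_n^l\le C\rho^{-l}\varepsilon_n^{l-d}
 \max_{i\le d}|a_i|\varepsilon_n^i,\qquad l>d .
\]
In each rescaled space, take a basis whose vectors of the first $d+1$ Taylor
coefficients are orthonormal. These vectors converge along a subsequence, and the
tails tend to $0$ locally uniformly.
\end{proof}

\section{Local structure of pairs of signals}

In this section, we study sequences of pairs for which $K$ and $W$ are under
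control. No uniform bound on $F$ and $G$ is assumed.

Let $(F,G)$ be a pair with $W\not\equiv0$, and let $Z(W)$ be the zero set of $W$.
Locally outside $Z(W)$, the functions $F/\sqrt W$ and $G/\sqrt W$ have Wronskian $1$.
Hence there is a holomorphic function $S$ on $\C\setminus Z(W)$ such that
\begin{equation}\label{eq:ode}
 u''=Su\qquad\mbox{for } u=y/\sqrt W,\quad y\in\operatorname{span}\{F,G\}.
\end{equation}
The function $-2S$ is the Schwarzian derivative of $G/F$. In particular, shifting the
pair by $\lambda$ replaces $S$ by $S(\cdot+\lambda)$.

We first compare the size of $S$ with the growth of the solutions. The choice of the
point $s$ below is the one used in Zalcman's lemma \cite{Zal}.

\begin{lemma}\label{lem:ode}
Let $S$ be holomorphic near $\overline{D(z,\delta)}$. For $s\in D(z,\delta)$, let
$Y_s$ solve $Y_s''(t)=S(s+t)Y_s(t)$ with $Y_s(0)=0$ and $Y_s'(0)=1$.
\begin{enumerate}
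\item[(i)] If $|S|\le M^2$ on $D(z,\delta)$, then $|Y_z(t)/t|\le e^{M|t|}$ for
$|t|\le\delta$.
\item[(ii)] If $0<\theta\le\delta/20$, then there are $s,t$ with $|t|\le\theta$ and
$s,s+t\in D(z,\delta)$ such that
$|Y_s(t)/t|\ge\frac12\exp(\theta|S(z)|^{1/2}/4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparison along rays gives $|Y_z(t)|\le\sinh(M|t|)/M$, which proves (i).

In (ii), we may assume that $S(z)\ne0$. Let $s$ maximize
$(\delta-|s-z|)^2|S(s)|$ on the disc. Put $\delta'=(\delta-|s-z|)/2$ and choose
$\sigma$ with $\sigma^2=S(s)$. Then
\[
 |\sigma|\ge|S(z)|^{1/2},\qquad
 \delta'|\sigma|\ge\tfrac12\delta|S(z)|^{1/2},\qquad
 |S|\le4|\sigma|^2\ \mbox{ on } D(s,\delta').
\]
By the Schwarz lemma, $|S(s+t)/\sigma^2-1|\le1/2$ for $|t|\le\delta'/10$. Let
$x_0=\theta|S(z)|^{1/2}$. Then $x_0/|\sigma|\le\min\{\theta,\delta'/10\}$. On
$[0,x_0]$, the function $\eta(x)=\sigma Y_s(x/\sigma)$ satisfies $\eta(0)=0$,
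$\eta'(0)=1$ and, wherever $\eta\ne0$,
\[
 |\eta|''\ge\re(\eta''/\eta)\,|\eta|\ge|\eta|/4 .
\]
Hence $|\eta(x)|\ge2\sinh(x/2)\ge\frac12xe^{x/4}$. Take $t=x_0/\sigma$.
\end{proof}

The following lemma is the key step.

\begin{lemma}\label{lem:growth}
Let $(F_n,G_n)$ be pairs such that $|W_n(z)|\le C_0e^{\pi|z|^2+|z|}$ and
$W_n\to W\not\equiv0$ locally uniformly. Along a subsequence, one of the following
holds.
\begin{enumerate}
\item[(a)] On every compact subset of $\C\setminus Z(W)$, the functions $S_n$ are
uniformly bounded for large $n$.
\item[(b)] There are $N_n\to\infty$ and a nonzero polynomial $q$ such that
$S_n/N_n^2\to q$ locally uniformly on $\C\setminus Z(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\max_{|z|\le1}|W_n|\ge c_0>0$ for all $n$. The proof has three
steps. In the first two we drop the index $n$ from $S$, $E$ and $M$. We always take
$\rho\ge\rho_0$, where $\rho_0\ge64^2$ is a large constant depending only on $C_0$
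and $c_0$.

(i) \emph{Two estimates.} By Jensen's formula, $W_n$ has $O(\rho^2)$ zeros in
$D(0,8\rho)$. Let $P$ be the product of $(z-w)/(24\rho)$ over these zeros $w$. The
maximum principle on $D(0,16\rho)$ gives $\log|W_n/P|\le C\rho^2$ there. Since
$|W_n/P|\ge c_0$ at a point of the closed unit disc, Harnack's inequality gives
$\log|W_n/P|\ge-C\rho^2$ for $|z|\le2\rho$. Therefore
\begin{equation}\label{eq:Wbound}
 \big|\log|W_n(z)|\big|\le\rho^3\qquad\mbox{if } |z|\le2\rho,\quad
 \operatorname{dist}(z,Z(W_n))\ge\rho^{-2}/2 .
\end{equation}
Define
\begin{align*}
 M(\rho)&=\rho^{30}+\max\big\{|S(z)|^{1/2}:\ |z|\le\rho,\
 \operatorname{dist}(z,Z(W_n))\ge\rho^{-2}\big\},\\
 E(\rho,\theta)&=\log\max_{|s|\le\rho,\,|t|\le\theta}
 \Big|\frac{F_n(s)G_n(s+t)-G_n(s)F_n(s+t)}{t}\Big| .
\end{align*}
The last quotient is entire in $(s,t)$. By the three circles theorem, $E$ is a convex
function of $(\log\rho,\log\theta)$. If $s$ and $s+t$ lie in a disc on which
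$W_n\ne0$, the modulus of the quotient equals $|W_n(s)W_n(s+t)|^{1/2}|Y_s(t)/t|$.

By the bound on the number of zeros, some circle centered at $0$ with radius in
$[\rho/2,\rho-1]$ has distance at least $2\rho^{-2}$ from $Z(W_n)$. We apply
Lemma~\ref{lem:ode}(i) and \eqref{eq:Wbound} on this circle, and then the maximum
principle in $s$. This gives
\begin{equation}\label{eq:upper}
 E(\rho/2,\theta)\le\rho^3+\theta M(\rho),\qquad 0<\theta\le\rho^{-2}.
\end{equation}
Conversely, suppose that $|W_n|\ge e^{-b}$ on $\overline{D(z,\delta)}$ and
$|z|+\delta\le\rho'$. Lemma~\ref{lem:ode}(ii) gives
\begin{equation}\label{eq:lower}
 \theta|S(z)|^{1/2}\le4\big(E(\rho',\theta)+b+1\big),\qquad 0<\theta\le\delta/20 .
\end{equation}
Taking $\delta=\rho^{-2}/2$ and using \eqref{eq:Wbound}, we get
\begin{equation}\label{eq:lower2}
 M(\rho)\le\rho^{30}+\frac4\theta\big(E(2\rho,\theta)+\rho^3+1\big),
 \qquad 0<\theta\le\rho^{-2}/40 .
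\end{equation}
For each fixed $n$ we have $E(2\rho,1)=O(\rho^2)$. Hence
\begin{equation}\label{eq:apriori}
 M(\rho)\le2\rho^{30}\quad\mbox{for $\rho$ above a threshold that depends on $n$.}
\end{equation}

(ii) \emph{A bound which is uniform in $n$.} Let $\rho_j=64^{-j}\rho_0^{2^j}$ and
$M_j=M(\rho_j)$. The radii increase, and for $j\ge1$,
\[
 (\rho_{j-1}/2)^{2/3}(\rho_{j+1}/2)^{1/3}=2\rho_j,\qquad
 \rho_{j+1}\le\rho_{j-1}^5,\qquad \rho_j\ge\rho_0^{2^{j-1}} .
\]
Put $\theta_\pm=\rho_{j+1}^3/M_{j\pm1}$. Then $\theta_\pm\le\rho_{j+1}^{-3}$, and
\eqref{eq:upper} gives $E(\rho_{j\pm1}/2,\theta_\pm)\le2\rho_{j+1}^3$. By convexity,
$E(2\rho_j,\theta)\le2\rho_{j+1}^3$ for $\theta=\theta_-^{2/3}\theta_+^{1/3}$. Now
\eqref{eq:lower2} yields
\[
 M_j\le\rho_j^{30}+16\rho_{j+1}^3/\theta\le17M_{j-1}^{2/3}M_{j+1}^{1/3}.
\]
With $d_j=\log(M_j/M_{j-1})$ and $c=3\log17$, this reads $d_{j+1}-c\ge2(d_j-c)$. So
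$2^{-j}(d_j-c)$ is nondecreasing. By \eqref{eq:apriori}, its limit is at most
$30\log\rho_0$. Hence $d_j\le31\cdot2^j\log\rho_0$ for all $j\ge1$. Summing up, we
obtain
\begin{equation}\label{eq:poly}
 M_j\le M_0\,\rho_j^{124},\qquad j\ge0 .
\end{equation}

(iii) \emph{Passage to the limit.} Let $N_n$ be the value of $M_0$ for the $n$-th
pair. By \eqref{eq:poly}, $S_n/N_n^2$ is uniformly bounded for large $n$ on every
compact subset of $\C\setminus Z(W)$. If $N_n$ has a bounded subsequence, we get (a).

Otherwise, we may assume that $N_n\to\infty$ and $S_n/N_n^2\to q$ on
$\C\setminus Z(W)$. Let $z_*$ be a limit point of the points at which the maximum in
$M(\rho_0)$ is attained. By Hurwitz's theorem $W(z_*)\ne0$, and so $|q(z_*)|=1$.

Fix $j$, a point $z\notin Z(W)$ with $|z|\le\rho_j/4$, and $x>0$. For large $n$,
\eqref{eq:lower} applies with $\rho'=\rho_j/2$, $\theta=x/N_n$, and with $\delta,b$
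independent of $n$ and $x$. Together with \eqref{eq:upper} and \eqref{eq:poly}, it
gives
\[
 x|q(z)|^{1/2}\le4(\rho_j^3+x\rho_j^{124}+b+1).
\]
Letting $x\to\infty$, we get $|q(z)|\le16\rho_j^{248}$. Thus the singularities of $q$
are removable, and $q$ is a polynomial by Cauchy's estimates.
\end{proof}

We call a sequence of pairs \emph{normalized} if $X_n(z)\le C_0e^{|z|}$ for some
constant $C_0$, and $X_n(w_n)=1$ for some bounded sequence $\{w_n\}$. A fixed shift
preserves this property. We can now state the main result of this section.

\begin{proposition}\label{prop:local}
Let $(F_n,G_n)$ be a normalized sequence. After passing to a subsequence, shifting by
a fixed $\lambda\in\Lambda$, and possibly interchanging $F_n$ and $G_n$, one of the
following holds. All limits of functions are uniform near $0$.
\begin{enumerate}
\item[(I)] $K_n=|\Phi_n|^2-|\Psi_n|^2$ with entire functions $\Phi_n\to\Phi$ and
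$\Psi_n\to0$, and $2\ord_0\Phi\le k$.
\item[(II)] $W_n\to W$ with $\ord_0W\le k$, and $\operatorname{span}\{F_n,G_n\}$ has
a basis that converges to two linearly independent functions.
\item[(III)] $W_n\to W$ with $\ord_0W\le k$, and $\operatorname{span}\{F_n,G_n\}$ has
a basis $y_+,y_-$ with Wronskian $W_n$ such that $y_\pm=P_\pm e^{h_\pm}$ on a fixed
neighborhood of $0$. Here $P_\pm$ and $h_\pm$ depend on $n$, and $P_\pm$ are monic
polynomials with $\deg P_++\deg P_-\le k$. For some $N_n\to\infty$ and some zero-free
holomorphic functions $\chi$ and $\Theta$,
\[
 h_\pm'/N_n\to\pm\chi,\qquad N_ne^{h_++h_-}\to\Theta .
\]
In particular, $h_+'+h_-'=O(1)$ near $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $w_n\to w$ and that $W_n\to W$ locally uniformly. There are three
cases.

(i) $W\equiv0$. Take $\rho>|w|+1$ as in Lemma~\ref{lem:jensen}, with
$\Sigma=\emptyset$. Let $\eta_n=1/n+\max_{|z|\le4\rho}|W_n|$, so that $\eta_n\to0$. By
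\eqref{eq:liou}, we have $\partial\bar\partial\log|K_n|=-|W_n|^2/K_n^2\ge-1$ wherever
$|K_n|>|W_n|$. Hence
\[
 \log\max\{|K_n|,\eta_n\}+|z|^2
\]
is subharmonic in $D(0,4\rho)$. These functions are uniformly bounded above, and they
are bounded below at $w_n$. By Proposition~\ref{prop:min}, for large $n$ we have
$|K_n|\ge c>0$ on a circle $|z|=s_n\in(\rho,2\rho)$, with $c$ independent of $n$.
Interchanging $F_n$ and $G_n$ if necessary, we have $K_n\ge c$ there. Take a point
$a$ on this circle and put
\[
 \Phi_n=\frac{\overline{F_n(a)}F_n-\overline{G_n(a)}G_n}{K_n(a)^{1/2}},\qquad
 \Psi_n=\frac{F_n(a)G_n-G_n(a)F_n}{K_n(a)^{1/2}} .
\]
Then $|\Phi_n|^2-|\Psi_n|^2=K_n$, $\Phi_n\Psi_n'-\Phi_n'\Psi_n=W_n$ and
$\Psi_n(a)=0$. On the circle, $|(\Psi_n/\Phi_n)'|\le|W_n|/c$. So
$\Psi_n/\Phi_n\to0$ uniformly there, and $|\Phi_n|^2\le2K_n$ there for large $n$. By
the maximum principle and Montel's theorem, $\Psi_n\to0$ and, along a subsequence,
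$\Phi_n\to\Phi$ in $D(0,\rho)$. Lemma~\ref{lem:jensen} applies to $\Phi^2$. Shifting
by the resulting lattice point gives (I).

(ii) $W\not\equiv0$ and Lemma~\ref{lem:growth}(a) holds. We apply
Lemma~\ref{lem:jensen} to a multiple of $W$. After a shift, $\ord_0W\le k$. Choose
$\rho$ such that $W\ne0$ for $0<|z|\le2\rho$. Take the basis with Cauchy data $(1,0)$
and $(0,1)$ at the point $\rho$. Apply Gronwall's inequality to \eqref{eq:ode} along
the segment $[\rho,2\rho]$ and then along the circle $|z|=2\rho$. It shows that the
basis is uniformly bounded on this circle, and hence inside it. A subsequence
converges, and the limits have the same Cauchy data. This gives (II).

(iii) $W\not\equiv0$ and Lemma~\ref{lem:growth}(b) holds. We apply
Lemma~\ref{lem:jensen} with $\Sigma=Z(q)$. After a shift, $m:=\ord_0W\le k$ and
$q(0)\ne0$. We use a form of the Liouville--Green approximation
\cite[Chapter 6]{Olver}.

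Let $\chi$ be a branch of $\sqrt q$ near $0$. Let $\Pi$ be the closed square with
vertices $\pm a$ and $\pm ia$, where $a\chi(0)>0$ and $|a|$ is small. Then $W\ne0$ on
$\Pi\setminus\{0\}$. Along both boundary paths from $-a$ to $a$, parametrized by arc
length, we have $\re(\chi\dot z)\ge c>0$.

For $y\in\operatorname{span}\{F_n,G_n\}$ and $u=y/\sqrt{W_n}$, write
$u'/u=N_n(\chi+\eta)$. Choose $y=y_+$ such that $\eta(-a)=0$. By \eqref{eq:ode},
\[
 \eta'=-N_n\big(2\chi\eta+\eta^2+q-S_n/N_n^2+\chi'/N_n\big)
 =-N_n\big(2\chi\eta+\eta^2+o(1)\big)
\]
on $\partial\Pi$. Fix $0<\varepsilon<c$. For large $n$, the derivative of $|\eta|$
along either path is negative whenever $|\eta|=\varepsilon$. So $|\eta|<\varepsilon$
on both paths. Since $y_+$ is entire, both estimates concern the same function.
Starting from $a$ instead, we find $y_-$ in the same way. As $W_n'/W_n$ is bounded on
$\partial\Pi$, we get
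\begin{equation}\label{eq:wkb}
 y_\pm'/y_\pm=\pm N_n(\chi+o(1))\qquad\mbox{uniformly on }\partial\Pi .
\end{equation}
In particular, $y_+$ and $y_-$ are linearly independent. We scale $y_+$ so that their
Wronskian is $W_n$. Then $-2N_ny_+y_-\to W/\chi$ on $\partial\Pi$, and hence on $\Pi$.
So $y_+y_-$ has exactly $m$ zeros in $\Pi$, and they tend to $0$. Write
$y_\pm=P_\pm e^{h_\pm}$, where $P_\pm$ is the monic polynomial whose zeros are those
of $y_\pm$ in $\Pi$. Then $N_ne^{h_++h_-}\to-W/(2\chi z^m)$, which has no zeros in
$\Pi$. Finally, for $z$ inside $\Pi$,
\[
 h_\pm'(z)=\frac1{2\pi i}\int_{\partial\Pi}
 \frac{y_\pm'(\zeta)}{y_\pm(\zeta)}\frac{\rmd\zeta}{\zeta-z},
\]
because $P_\pm'/P_\pm$ is holomorphic outside $\Pi$ and vanishes at infinity. By
\eqref{eq:wkb}, $h_\pm'/N_n\to\pm\chi$ near $0$. This gives (III).
\end{proof}

\section{Phase retrieval from lattice samples}

In this section, we prove the results stated in the introduction. We begin by
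reducing \eqref{eq:main} to a problem at a single lattice point.

\begin{lemma}\label{lem:reduce}
Let $\mathcal A\subset\C^2$ be finite. At least one of the following holds.
\begin{enumerate}
\item[(i)] For all sufficiently small $\tau$, the windows $\phi_{\tau,z,\alpha}$,
$(z,\alpha)\in\mathcal A$, satisfy \eqref{eq:main} with $C=O(\tau^{-k-1})$.
\item[(ii)] There are $0<\tau_n\to0$ and a normalized sequence satisfying {\rm(I)},
{\rm(II)} or {\rm(III)} such that $\tilde K_n:=K_n(\tau_n\,\cdot)$ meets
\begin{equation}\label{eq:small}
 \D_\alpha\tilde K_n(z)=o(\tau_n^{k+1}),\qquad\forall(z,\alpha)\in\mathcal A .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:main} is at most $X(z)$. If (i) fails, there are
$\tau_n\le1/n$, pairs $(F_n,G_n)$ and points $\zeta_n$ such that
\[
 \sup_{z\in\C}e^{-|z-\zeta_n|}X_n(z)>
 n\tau_n^{-k-1}\sup_{\lambda\in\Lambda}e^{-|\lambda-\zeta_n|}\Delta_n(\lambda).
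\]
Since $X_n$ has polynomial growth, the first supremum is attained at some $w_n$.
Multiply the pair by a constant so that $X_n(w_n)=1$. The triangle inequality gives
\[
 X_n(z)\le e^{|z-w_n|},\qquad
 \Delta_n(\lambda)\le n^{-1}\tau_n^{k+1}e^{|\lambda-w_n|}.
\]
After shifting the $n$-th pair by a lattice point nearest to $w_n$, we may assume
that $\{w_n\}$ is bounded. The sequence is then normalized, and
$\Delta_n(\lambda)=o(\tau_n^{k+1})$ for every $\lambda\in\Lambda$. Now (ii) follows
from Proposition~\ref{prop:local} and \eqref{eq:meas}.
\end{proof}

\subsection{Arbitrary lattices}
We call $L$ a \emph{model function} if
\[
 L=\sum_{a,b=1}^2H_{ab}\,y_a\overline{y_b},\qquad
 y_1=e^{\zeta z}P_1,\quad y_2=e^{-\zeta z}P_2,
\]
where $H\ne0$ is Hermitian, $\zeta\in\C$, $P_1$ and $P_2$ are monic polynomials with
$\deg P_1+\deg P_2\le k+1$, and $y_1,y_2$ are linearly independent. The next lemma is
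a dimension count of the kind used in \cite{BCE}.

\begin{lemma}\label{lem:generic}
Let $J=k+4$. Almost every $(z_j,\alpha_j,\beta_j)_{j=1}^J\in\C^{3J}$ has the
following properties.
\begin{enumerate}
\item[(G1)] The numbers $\alpha_j-\beta_j$ $(1\le j\le J)$ and
$i(\bar z_j-\bar z_l)$ $(1\le j<l\le J)$ are pairwise linearly independent over $\R$.
\item[(G2)] No model function $L$ satisfies
$\D_{\alpha_j}L(z_j)=\D_{\beta_j}L(z_j)=0$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (G1) holds almost everywhere. For (G2), fix the degrees of $P_1,P_2$ and
normalize $H$ to have Euclidean norm $1$. The parameters $(\zeta,P_1,P_2,H)$ then
form a manifold $\Xi$ of real dimension at most $2+2(k+1)+3=2J-1$.

Consider a point of $\Xi\times\C^{3J}$ at which (G1) and the equations in (G2) hold.
Let $w=y_1y_2'-y_1'y_2\not\equiv0$. For each $j$, we select two real equations which
hold at this point and whose differentials in $(z_j,\alpha_j,\beta_j)$ are
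independent.

If $w(z_j)=0$, then $w^{(l)}(z_j)=0\ne w^{(l+1)}(z_j)$ for some $l\ge0$. We select the
real and imaginary parts of $w^{(l)}(z_j)=0$.

If $w(z_j)\ne0$, then $(y_1,y_2)(z_j)$ and $(y_1',y_2')(z_j)$ form a basis of $\C^2$.
Hence $\alpha\mapsto\D_\alpha L(z_j)$ is a nonzero function of the form
$a|\alpha|^2+\re(b\alpha)+c$. If its gradient vanished at a zero $\alpha_0$, it would
equal $a|\alpha-\alpha_0|^2$. This is impossible, since it has the two distinct zeros
$\alpha_j$ and $\beta_j$. We select the two equations in (G2).

The equations selected for $j$ do not involve $(z_l,\alpha_l,\beta_l)$ for $l\ne j$,
and there are countably many possible selections. So the points under consideration
lie in countably many submanifolds of codimension $2J$ in $\Xi\times\C^{3J}$. These
have dimension less than $6J$, and their projections to $\C^{3J}$ are null sets.
\end{proof}

\begin{theorem}\label{thm:suff}
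Let $(z_j,\alpha_j,\beta_j)_{j=1}^{k+4}$ satisfy {\rm(G1)} and {\rm(G2)}. For all
sufficiently small $\tau$, the $2k+8$ windows $\phi_{\tau,z_j,\alpha_j}$,
$\phi_{\tau,z_j,\beta_j}$ satisfy \eqref{eq:main}.
\end{theorem}

\begin{proof}
Assume that Lemma~\ref{lem:reduce}(ii) holds. We pass to subsequences without further
mention. By \eqref{eq:small} and (G2), the following is impossible:
\begin{equation}\label{eq:model}
 \tilde K_n/c_n\ \mbox{ tends to a model function in $C^2_{loc}(\C)$ for some }
 c_n\gtrsim\tau_n^{k+1}.
\end{equation}
There are three cases. In the first two we prove \eqref{eq:model}, and in the third
we contradict (G1).

(i) Suppose that (I) holds, and let $m=\ord_0\Phi$. By Taylor's formula,
\[
 \tau_n^{-m}\Phi_n(\tau_nz)=P_n(z)+o(1),\qquad
 \tau_n^{-m}\Psi_n(\tau_nz)=Q_n(z)+o(1)
\]
locally uniformly. Here $P_n$ is a polynomial of degree $m$ whose leading coefficient
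has a nonzero limit, and $\deg Q_n<m$. View $L_n=|P_n|^2-|Q_n|^2$ as a polynomial in
$z$ and $\bar z$, and let $\|\cdot\|$ be the Euclidean norm of the coefficients. The
coefficient of $\bar z^m$ shows that $\|L_n\|\gtrsim\|P_n\|\gtrsim1$. Also
$\|Q_n\|^2\le\|L_n\|+\|P_n\|^2$, so that $\|L_n\|\gtrsim\|Q_n\|$. Hence
\[
 \tau_n^{-2m}\tilde K_n=L_n+o(\|L_n\|)\qquad\mbox{in } C^2_{loc}(\C).
\]
The limit of $L_n/\|L_n\|$ has a nonzero Hermitian coefficient matrix of rank at most
two. So it is a model function with $\zeta=0$. Indeed, we can take two polynomials of
degree at most $m\le k/2$ if $m\ge1$, and the polynomials $1,z$ if $m=0$. Thus
\eqref{eq:model} holds with $c_n=\tau_n^{2m}\|L_n\|$.

(ii) Suppose that (II) holds, or that (III) holds and $\tau_nN_n$ is bounded. We
claim that $\operatorname{span}\{F_n(\tau_n\,\cdot),G_n(\tau_n\,\cdot)\}$ has a basis
converging locally uniformly to functions $y_1,y_2$ as in the definition of a model
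function.

In case (III), let $\varepsilon_nN_n\to\kappa\in(0,\infty)$. Then suitable multiples
of $y_\pm(\varepsilon_nz)$ converge to $e^{\pm\kappa\chi(0)z}Q_\pm(z)$, where $Q_\pm$
are monic and $\deg Q_++\deg Q_-\le k$. These limits are linearly independent. This
proves the claim if $\tau_nN_n$ has a positive limit. If $\tau_nN_n\to0$, we first
rescale by $1/N_n$ in this way and then apply Lemma~\ref{lem:zoom} with the factors
$\tau_nN_n$. In case (II), we apply Lemma~\ref{lem:zoom} directly.

In the last two situations the limits are linearly independent polynomials. We may
take them monic, of degrees $d_1<d_2$. Their Wronskian has degree $d_1+d_2-1$ and is
a limit of multiples of $W_n(\tau_n\,\cdot)$. By Hurwitz's theorem, it has at most
$k$ zeros. So $d_1+d_2\le k+1$, and the claim follows.

Let $H_n$ be the matrix of $\tilde K_n$ in the convergent basis. Since
$\ord_0W\le k$, \eqref{eq:H} and Cauchy's estimates give
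\[
 \|H_n\|\gtrsim\tau_n\max_{|z|\le1}|W_n(\tau_nz)|\gtrsim\tau_n^{k+1}.
\]
Thus \eqref{eq:model} holds with $c_n=\|H_n\|$.

(iii) Suppose that (III) holds and $\nu_n:=\tau_nN_n\to\infty$. We may assume that
each zero of $P_+P_-$, divided by $\tau_n$, converges in $\C\cup\{\infty\}$. There
are at most $k$ such zeros, and the points $z_j$ are distinct. So there is a set $I$
of four indices $j$ for which $z_j$ is not one of the limits. For $j,l\in I$,
\begin{equation}\label{eq:regular}
 |(P_+P_-)(\tau_nz_j)|\gtrsim\tau_n^k,\qquad
 \tau_n\frac{P_\pm'}{P_\pm}(\tau_nz_j)=O(1),\qquad
 |P_\pm(\tau_nz_j)|\asymp|P_\pm(\tau_nz_l)| .
\end{equation}
By \eqref{eq:H}, there are $a_\pm\in\R$ and $b\in\C$, depending on $n$, such that
\begin{equation}\label{eq:AB}
 K_n=A_++A_-+2\re B,\qquad A_\pm=a_\pm|y_\pm|^2,\quad B=by_+\overline{y_-},\quad
 |b|^2-a_+a_-=1 .
\end{equation}
Fix $j\in I$ and evaluate all functions at $\tau_nz_j$. Put $T=|A_+|+|A_-|+|B|$. By
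\eqref{eq:regular},
\[
 T\ge(|B|^2-A_+A_-)^{1/2}=|y_+y_-|\gtrsim\tau_n^k/N_n=\tau_n^{k+1}/\nu_n .
\]
Moreover, $\tau_ny_\pm'/y_\pm=\sigma\pm\xi$, where $\sigma=O(1)$ and
$\xi=\nu_n(\chi(0)+o(1))$. For fixed $\alpha$ and $u=\alpha-\sigma$, we get
\begin{align*}
 \D_\alpha\tilde K_n(z_j)
 &=A_+|\xi-u|^2+A_-|\xi+u|^2-2\re\big(B(\xi-u)\overline{(\xi+u)}\big)\\
 &=|\xi|^2(A_++A_--2\re B)-2\re\big(\bar u\xi(A_+-A_-+2i\im B)\big)+O(T).
\end{align*}
By \eqref{eq:small}, this is $o(\nu_nT)$ for $\alpha=\alpha_j$ and $\alpha=\beta_j$.
Let $(A_+^j,A_-^j,B^j)$ be the limit of $(A_+,A_-,B)/T$. Divide one of the two
relations by $\nu_n^2T$, and their difference by $\nu_nT$. This gives
\begin{equation}\label{eq:limit}
 A_+^j+A_-^j=2\re B^j,\qquad
 \re\Big(\overline{(\alpha_j-\beta_j)}\,\chi(0)\,(A_+^j-A_-^j+2i\im B^j)\Big)=0 .
\end{equation}
Let $I_\pm=\{j\in I:A_\pm^j\ne0\}$ and $I_0=I\setminus(I_+\cup I_-)$.

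If $j\in I_0$, then $B^j=\pm i$, and \eqref{eq:limit} gives
$\alpha_j-\beta_j\in\R\chi(0)$.

If $j\in I_+$, then $|A_-^j|+|B^j|>0$ by \eqref{eq:limit}. Put
$t_j=|y_+/y_-|(\tau_nz_j)$. Then
\[
 t_j\cdot\frac{|a_+|t_j}{|a_-|+|b|t_j}=\frac{|A_+|}{|A_-|+|B|}\asymp1 .
\]
The second factor on the left is a nondecreasing function of $t_j$, and its
coefficients do not depend on $j$. Hence $t_j\asymp t_l$ for $j,l\in I_+$. On the
other hand, (III) and \eqref{eq:regular} give
\[
 \log(t_j/t_l)=2\nu_n\big(\re(\chi(0)(z_j-z_l))+o(1)\big).
\]
So $\re(\chi(0)(z_j-z_l))=0$, that is, $i(\bar z_j-\bar z_l)\in\R\chi(0)$. By
symmetry, the same holds for $j,l\in I_-$.

Consequently, the line $\R\chi(0)$ contains at least
\[
 |I_0|+\binom{|I_+|}2+\binom{|I_-|}2\ge|I_0|+|I_+|+|I_-|-2\ge2
\]
of the numbers listed in (G1). This contradiction completes the proof.
\end{proof}

The linear factor in the windows cannot be omitted. The following example uses the
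signals from \cite{AW}.

\begin{example}
No finite family of time-frequency shifts of $\gamma$ is $p$-stable on a lattice.
\end{example}

Indeed, let $F=e^{sz}+ie^{-sz}$ and $G=e^{sz}-ie^{-sz}$ with $s>0$. The corresponding
signals are in $L^2(\R)$, and
\[
 |\V_\gamma f(z)|^2-|\V_\gamma g(z)|^2=4e^{-\pi|z|^2}\sin(2s\im z).
\]
The measurements sample this function on finitely many translates of $\Lambda$. By
Dirichlet's approximation theorem, there are $s_n\to\infty$ for which the sine tends
to $0$ at every sampling point. Then the right-hand side of \eqref{eq:stable} tends
to $0$, while the left-hand side does not.

\subsection{Three windows}
On dense lattices we can use fewer windows, and we can write them down.

\begin{theorem}\label{thm:three}
Suppose that $v<1/2$. For all sufficiently small $\tau$, the three windows
\[
 (2\pi\tau x-\bar\alpha)\gamma(x),\qquad\alpha\in\{1,\,3,\,2+i\},
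\]
satisfy \eqref{eq:main}.
\end{theorem}

\begin{proof}
Here $k=0$, and the windows are $\phi_{\tau,0,\alpha}$. Assume that
Lemma~\ref{lem:reduce}(ii) holds. Put $s_n=K_n(0)$. We have
\[
 \D_\alpha\tilde K_n(0)=s_n|\alpha|^2-2\re\big(\bar\alpha\tau_n\partial K_n(0)\big)
 +\tau_n^2\partial\bar\partial K_n(0).
\]
The three values of $\alpha$ are not collinear, and they satisfy
$|\alpha|^2=4\re\alpha-3$. So \eqref{eq:small} gives
\begin{equation}\label{eq:three}
 \tau_n\partial K_n(0)=2s_n+o(\tau_n),\qquad
 \tau_n^2\partial\bar\partial K_n(0)=3s_n+o(\tau_n).
\end{equation}
It suffices to show that $s_n=o(\tau_n)$. For then $K_n(0)\to0$, and $W_n(0)\to0$ by
\eqref{eq:liou} and \eqref{eq:three}. Since $k=0$, this contradicts each of (I), (II)
and (III).

In case (I), $\partial\bar\partial K_n(0)$ is bounded. The same is true in case (II).
Indeed, $K_n$ is bounded near $0$, and the four products $y_a\overline{y_b}$ of the
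limit functions are linearly independent, so the matrices in \eqref{eq:H} are
bounded. In both cases \eqref{eq:three} gives $s_n=o(\tau_n)$.

In case (III), we have $P_\pm=1$ and $|y_+y_-|\asymp1/N_n$ near $0$. We use
\eqref{eq:AB}. Let $\mu_n=\max\{|A_+(0)|,|A_-(0)|\}$. Then $|B|=O(\mu_n+1/N_n)$ near
$0$. By symmetry, we may assume that $\mu_n=|A_+(0)|$. Fix $w$ near $0$ with
$\re\int_0^w\chi>0$. For some $c>0$ and large $n$, we have
$|A_+(w)|\ge e^{cN_n}\mu_n$ and $|A_-(w)|\le\mu_n$. Since $K_n(w)$ is bounded, it
follows that $\mu_n=O(e^{-cN_n})$, and so $B(0)=O(1/N_n)$. Using $h_-'=-h_+'+O(1)$,
we get at the origin
\[
 \partial\bar\partial K_n=A_+|h_+'|^2+A_-|h_-'|^2+2\re(Bh_+'\overline{h_-'})
 =-|h_+'|^2s_n+O(1).
\]
Now \eqref{eq:three} gives $(3+\tau_n^2|h_+'(0)|^2)s_n=o(\tau_n)$, as required.
\end{proof}

The constant $1/2$ cannot be increased. By \cite[Section 5]{SZ}, on a rectangular
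lattice with $v>1/2$, even all linear combinations of the first two Hermite functions
together fail to do phase retrieval in $L^2(\R)$.

\subsection{Necessity of redundancy four}
We use the following consequence of a theorem of Heinosaari, Mazzarella and Wolf
\cite{HMW}; see also \cite{BCMN}.

\begin{proposition}\label{prop:hmw}
There is an absolute constant $C$ with the following property. If $n\ge2$,
$m<4n-C\log n$ and $a_1,\dots,a_m\in\C^n$, then there are $u\not\sim w$ in $\C^n$
such that $|\langle u,a_j\rangle|=|\langle w,a_j\rangle|$ for all $j$.
\end{proposition}

We transfer it to lattices by means of quasi-periodic signals.

\begin{theorem}\label{thm:nec}
Let $v$ be rational, $r<4v$ and $\phi_1,\dots,\phi_r\in L^2(\R)$. Then these windows
are not $p$-stable on $\Lambda$ for any $1\le p\le\infty$. If they are Schwartz
functions, there are $f\not\sim g$ in $\mathcal S'(\R)$ with $\Delta\equiv0$.
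\end{theorem}

\begin{proof}
Applying a metaplectic operator \cite[Section 9.4]{Gro}, we may assume that
$\Lambda=v\Z\times\Z$. This replaces $\gamma$ by a Schwartz function $\tilde\gamma$
such that $|\V_{\tilde\gamma}f|$ still determines every $f\in\mathcal S'(\R)$ up to a
global phase.

Take a large integer $l$ such that $n=lv$ is an integer, and let
$\Gamma=n\Z\times\Z$. Let $\mathcal W$ be the family of the $rl$ windows
$\phi_j(\cdot-sv)$, $0\le s<l$. Its phaseless samples on $\Gamma$ are exactly the
given ones on $\Lambda$. Since $r/v<4$, we have $rl<4n-C\log n$ for large $l$.

The vector-valued Zak transform
\[
 \mathcal Zf(x,\xi)=\Big(\sum_{m\in\Z}f(x+s+mn)e^{2\pi im\xi}\Big)_{s=0}^{n-1}
\]
is unitary from $L^2(\R)$ onto $L^2([0,1]^2;\C^n)$. The samples of $\V_\phi f$ on
$\Gamma$ are the Fourier coefficients of
$\langle\mathcal Zf,\mathcal Z\phi\rangle_{\C^n}$. Let $y_0\in(0,1)^2$ be a Lebesgue
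point, in the $L^2$ sense, of $\mathcal Z\phi$ for every $\phi\in\mathcal W$. By
Proposition~\ref{prop:hmw}, there are $u\not\sim w$ in $\C^n$ such that
\[
 d(\phi):=\big||\langle u,\mathcal Z\phi(y_0)\rangle|^2
 -|\langle w,\mathcal Z\phi(y_0)\rangle|^2\big|
\]
vanishes for all $\phi\in\mathcal W$. On Schwartz functions, the functionals
$\langle u,\mathcal Z\phi(y_0)\rangle$ and $\langle w,\mathcal Z\phi(y_0)\rangle$ are
given by two quasi-periodic Dirac combs $f\not\sim g$. This proves the second
assertion.

For the first one, let $\chi_\varepsilon$ be $\varepsilon^{-2}$ times the indicator
function of the square with center $y_0$ and side $\varepsilon$. Put
$f_\varepsilon=\mathcal Z^{-1}(\chi_\varepsilon u)$ and
$g_\varepsilon=\mathcal Z^{-1}(\chi_\varepsilon w)$. Let $\phi$ belong to
$\mathcal W$ or to the Schwartz class. Then
\[
 \langle\mathcal Zf_\varepsilon,\mathcal Z\phi\rangle_{\C^n}
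 =\langle u,\mathcal Z\phi(y_0)\rangle\chi_\varepsilon+R_\varepsilon,\qquad
 \|R_\varepsilon\|_{L^{(2p)'}}=o(\varepsilon^{-1/p}),
\]
and similarly for $g_\varepsilon$. By the Hausdorff--Young inequality,
$\|\hat R_\varepsilon\|_{\ell^{2p}}=o(\varepsilon^{-1/p})$, while
$\|\hat\chi_\varepsilon\|_{\ell^{2p}}\asymp\varepsilon^{-1/p}$. With
$c_\varepsilon=\|\hat\chi_\varepsilon\|_{\ell^{2p}}^2$, it follows that
\begin{equation}\label{eq:zak}
 \lim_{\varepsilon\to0}c_\varepsilon^{-1}
 \big\||\V_\phi f_\varepsilon|^2-|\V_\phi g_\varepsilon|^2\big\|_{\ell^p(\Gamma)}
 =d(\phi).
\end{equation}
Hence the right-hand side of \eqref{eq:stable} is $o(c_\varepsilon)$ for the signals
$f_\varepsilon,g_\varepsilon$.

Let $\tilde\gamma_z$ be the time-frequency shift of $\tilde\gamma$ by $z$. Since
$f\not\sim g$, the continuous function
$d(\tilde\gamma_z)=\big||\V_{\tilde\gamma}f(z)|^2-|\V_{\tilde\gamma}g(z)|^2\big|$ is
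positive on some disc of diameter less than $1$. For $\phi=\tilde\gamma_z$, the norm
in \eqref{eq:zak} is that of
$|\V_{\tilde\gamma}f_\varepsilon|^2-|\V_{\tilde\gamma}g_\varepsilon|^2$ on
$z+\Gamma$. So the left-hand side of \eqref{eq:stable} is at least a fixed positive
multiple of $c_\varepsilon$ for small $\varepsilon$. This is immediate for
$p=\infty$, and it follows from Fatou's lemma on the disc for $p<\infty$. Thus
\eqref{eq:stable} fails.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:generic} and Theorem~\ref{thm:suff} give $2k+8$ windows satisfying
\eqref{eq:main}. If $\Delta\equiv0$, then $|F|=|G|$ on $\C$. Hence $F\sim G$ and
$f\sim g$. The case $p=\infty$ of \eqref{eq:stable} is immediate. For $p<\infty$, we
bound the $p$-th power of the supremum in \eqref{eq:main} by
$\sum_\lambda e^{-p|z-\lambda|}\Delta(\lambda)^p$ and integrate in $z$. The last part
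of the theorem is Theorem~\ref{thm:nec}.
\end{proof}

\begin{remark}
The lower bound concerns stability in $L^2(\R)$ and uniqueness in $\mathcal S'(\R)$.
We do not prove it for uniqueness alone in $L^2(\R)$, nor for irrational $v$. Since
the proof of \eqref{eq:main} is by compactness, it gives no numerical values for
$\tau$ and $C$. We do not know whether two windows can reach a redundancy arbitrarily
close to $4$.
\end{remark}

\end{document}
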